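# The optimal number and choice of shrinkage targets for a large precision matrix: exact limits for Gaussian random targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a list of $k$ targets can contribute to the estimation of a $p\times p$ precision matrix from $n$ normal observations, where $p/n\to c\in(0,\infty)$. The targets are independent Gaussian matrices with a known law whose variance is spread over many directions. The precision matrix is an unknown combination of them plus an unobserved component. Uniformly in $k$ and in the weights, we reduce this problem to a single-target problem and a one-dimensional minimization. When the minimum is isolated, this gives the exact asymptotic Frobenius risk of the best estimator that ignores the order of the targets. If $k/p^2\to\infty$ and the sum of the weights is not too large, the minimizer is an optimal number of targets, and marginal likelihood with a penalty of about $\log(k/p^2)$ per target selects them. The optimal risk is attained without knowledge of the weights, although not by a computationally efficient method.

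**Keywords:** Frobenius norm; multiple target matrices; phase transition; precision matrix; target selection

## 1. Introduction

Portfolio weights, discriminant rules and partial correlations are all computed from a precision matrix. When the dimension is comparable to the sample size, the inverse sample covariance matrix is inaccurate or does not exist, and outside information has to be brought in. Shrinkage methods supply this information in the form of a target matrix.

Ledoit and Wolf [1] obtained the best linear combination of the sample covariance matrix and one target. Bodnar et al. [2] shrank the inverse directly, and Bodnar and Parolya [3] treated $p>n$ by means of pseudo-inverses. Nonlinear transformations of the sample eigenvalues were developed by Ledoit and Wolf [4] and, recently, by Bodnar et al. [5]. Since one target is easily misspecified, Bartz et al. [6], Lancewicki and Aladjem [7] and Gray et al. [8] combined several targets for the covariance matrix.

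Xue and Wang [9] introduced multi-target shrinkage of the precision matrix. They estimated the best linear weights consistently for a fixed number of targets and $c<1$. They also asked how many targets should be used, which ones, and whether the data can make this choice automatically. A fixed number of weights is estimated at no asymptotic cost, so an answer requires a growing list of targets. It also requires a lower bound for general estimators, because a target that is useless to a linear rule might help another rule. We know of no such bound in this literature.

This paper answers the three questions for Gaussian random targets and normal data, for every $c\in(0,\infty)$. The weights are non-random, and $k$ is unrestricted. As in Robbins' compound decision theory [10], the benchmark is the best of all estimators that treat the targets symmetrically. Away from ties in a one-dimensional criterion, the whole list is worth exactly as much as one target of a specified accuracy. For a long list, the criterion identifies a set of leading targets that can be found from the data. No symmetric estimator improves on an oracle that uses only those targets.

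The closest results concern regression with a random design. Our first theorem is proved by the adaptive interpolation method of Barbier and Macris [11]. Barbier et al. [12] used that method for independent coefficients, proportional dimensions and a likelihood that factorizes over measurements. Luneau et al. [13] covered a range of sublinear sparsities, and Xu et al. [14] covered matrix-structured coefficients. All-or-nothing behaviour in sparse linear regression was established by Reeves et al. [15]. Here the likelihood contains a determinant and does not factorize, and one error bound covers every dimension $k$ and every coefficient vector. Our analysis of selection groups candidates by their overlap with the truth, as in Scarlett and Cevher [16].

Section 2 states the model and the main theorems. Section 3 gives explicit formulas and examples, and Section 4 concludes. The appendix contains the proofs.

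## 2. Optimal multi-target shrinkage

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm. Mutual information and Kullback–Leibler divergence are denoted by $\mathrm{MI}$ and $\mathrm{KL}$. Functions act on symmetric matrices through their eigenvalues.

Fix $K>0$ and $0<h_0<h_1$. Let $\chi:\mathbb R\to[h_0/2,2h_1]$ be smooth, 1-Lipschitz, constant near $\pm\infty$, and equal to the identity on $[h_0,h_1]$. The following conditions hold throughout.

**(C1)** $p/n\to c\in(0,\infty)$.

**(C2)** The observed targets are $\Pi_i=\Pi_0+G_i$, $i=1,\dots,k$. Here $\Pi_0$ is a known symmetric matrix, and $G_0,G_1,\dots,G_k$ are independent copies of a centred symmetric Gaussian matrix $G$ with known law. For all symmetric $A$,
$$\mathrm{Var}\{tr(AG)\}\le K\|A\|_F^2/p,\qquad \mathrm E\|G\|_F^2\ge p/K .$$
The eigenvalues of $\Pi_0+G$ lie in $[h_0,h_1]$ with probability tending to one.

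**(C3)** For unknown $\omega\in\mathbb R^k$ and $\delta\ge0$ with $\sigma^2:=\|\omega\|^2+\delta^2\le1$,
$$\Sigma_n^{-1}=\chi\Big(\big(1-\textstyle\sum_i\omega_i\big)\Pi_0+\sum_i\omega_i\Pi_i+\delta G_0\Big).\tag{1}$$
We observe $X_n=\Sigma_n^{1/2}Y_n$, where the $p\times n$ matrix $Y_n$ has independent $N(0,1)$ entries and is independent of the $G_i$.

The unobserved term $\delta G_0$ is the part of the precision matrix that all the targets miss. The function $\chi$ only guarantees positive definiteness, and it is inactive with probability tending to one. Convex weights, as in [9], are allowed. The entries of $G$ may be correlated and have unequal variances.

The risk of an estimator is $p^{-1}\mathrm E\|\widehat\Sigma_n^{-1}-\Sigma_n^{-1}\|_F^2$, where the expectation is over $Y_n$ and the $G_i$. An estimator is *symmetric* if it does not depend on the order in which $\Pi_1,\dots,\Pi_k$ are listed. Constants $C$ do not depend on $n,k,\omega,\delta$. All limits are uniform in $\omega$ and $\delta$, and also in $k$ unless a growth condition on $k$ is stated.

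We first define the **single-target problem** with error $v\in[0,\sigma^2]$. One observes $B$ and $X_n$, where
$$B=\Pi_0+\sqrt{\sigma^2-v}\,G_1,\qquad \Sigma_n^{-1}=\chi(B+\sqrt v\,G_0).\tag{2}$$
Let $R_n(v)$ be its smallest risk, which is attained by $\mathrm E(\Sigma_n^{-1}\mid X_n,B)$. Put
$$I_n(v)=p^{-2}\,\mathrm{MI}(\Sigma_n;X_n\mid B).$$
An oracle that knows the weights on a set $\mathcal M$ and ignores the other targets faces (2) with $v=\delta^2+\sum_{i\notin\mathcal M}\omega_i^2$. Thus $R_n(\delta^2)$ is the risk when all weights are known, and $R_n(\sigma^2)$ is the risk when the list is discarded.

**Lemma 1.** *The function $I_n$ is concave, and $1/C\le I_n'\le C$ for large $n$. For $v\le v'$,*
$$0\le R_n(v')-R_n(v)\le C(v'-v)+o(1).$$

The weights enter through a second function. Let $w$ be a uniformly random permutation of $\omega$, let $\zeta\in\mathbb R^k$ be standard normal, and define
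$$J_n(r)=p^{-2}\,\mathrm{MI}(w;\,p\sqrt r\,w+\zeta),\qquad D_n(u)=\sup_{r\ge0}\{J_n(r)-ru/2\}.$$
One may read $D_n(u)$ as the cost of locating the weights up to squared error $u$. The criterion is
$$\Psi_n(u)=I_n(\delta^2+u)+D_n(u),\qquad 0\le u\le\|\omega\|^2 .\tag{3}$$

**Theorem 1.** *Assume (C1)–(C3), and replace $\omega$ by $w$ in (1). Then, for all $k$, $\omega$ and $\delta$,*
$$\Big|p^{-2}\,\mathrm{MI}(\Sigma_n;X_n\mid\Pi_1,\dots,\Pi_k)-\min_u\Psi_n(u)\Big|\le Cp^{-1/7}.$$

The location of the minimum determines the optimal risk at the fixed vector $\omega$. We call a point an *$\eta$-minimizer* of a function if its value is within $\eta$ of the minimum.

**Theorem 2.** *Assume (C1)–(C3). There is a sequence $\eta_n\to0$, not depending on $k,\omega,\delta$, with the following property. Let $u_-$ and $u_+$ be the smallest and largest $\eta_n$-minimizers of $\Psi_n$.*

*(a) For every $k$, every symmetric estimator has risk at least $R_n(\delta^2+u_-)-\eta_n$.*

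*(b) If $k\le p^3$, there is a symmetric estimator, not depending on $\omega$ or $\delta$, whose risk is at most $R_n(\delta^2+u_+)+\eta_n$.*

Suppose that the minimum, attained at $u^*$, is *isolated*, in the sense that all $o(1)$-minimizers equal $u^*+o(1)$. By Lemma 1 the two bounds then meet at $R_n(\delta^2+u^*)$. Part (a) holds even for estimators that know $\delta$ and the unordered weights. For an estimator that is not symmetric, it bounds the average risk over all orderings.

We next consider long lists, which include those not covered by part (b). Put $\Lambda=\log(k/p^2)$ and assume

**(C4)** $\Lambda\to\infty$ and $(\sum_i\omega_i)^2\le k/\Lambda$.

The second requirement holds for convex weights, and whenever at most $k/\Lambda$ weights are nonzero. It excludes the case in which the plain average of all the targets is informative.

Order the weights so that $\omega_{(1)}^2\ge\omega_{(2)}^2\ge\cdots$, and define
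$$V_m=\sum_{j>m}\omega_{(j)}^2,\qquad \psi_n(m)=\frac{m\Lambda}{p^2}+I_n(\delta^2+V_m),\qquad m=0,\dots,k.\tag{4}$$
Let $m^*$ minimize $\psi_n$, and let $\mathcal M^*$ contain the indices of the $m^*$ leading weights.

The selection rule is of minimum complexity type [17]. A *candidate* $\iota=(\mathcal M,x,a,v)$ consists of a set $\mathcal M$ of targets, a vector $x\in\mathbb Z^{\mathcal M}$ with $\|x\|^2\le\Lambda^2|\mathcal M|$, and numbers $a,\sqrt v\in[0,1]\cap p^{-2}\mathbb Z$. Its combined target is
$$B_\iota=\Pi_0+\frac a{\|x\|}\sum_{i\in\mathcal M}x_i(\Pi_i-\Pi_0),$$
with $B_\iota=\Pi_0$ if $x=0$. Let $q_\iota$ be the density of the sample when the precision matrix is $\chi(B_\iota+\sqrt v\,G)$ and $G$ is integrated out. We denote by $\widehat{\mathcal M}$ the set in a candidate that minimizes
$$-\log q_\iota(X_n)+(1+\beta_n)\,|\mathcal M|\log(k/p^2).\tag{5}$$

**Theorem 3.** *Assume (C1)–(C4). There are positive sequences $\beta_n,\eta_n\to0$, not depending on $\omega$ or $\delta$, with the following property. Let $m_-$ and $m_+$ be the smallest and largest $\eta_n$-minimizers of $\psi_n$.*

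*(a) The normalized mutual information in Theorem 1 equals $\psi_n(m^*)+o(1)$.*

*(b) With probability tending to one,*
$$|\widehat{\mathcal M}\,\triangle\,\mathcal M^*|\le2(m_+-m_-)+\eta_np^2/\Lambda .$$

*(c) Every symmetric estimator has risk at least $R_n(\delta^2+V_{m_+})-\eta_n$. Some symmetric estimator, not depending on $\omega$ or $\delta$, has risk at most $R_n(\delta^2+V_{m_-})+\eta_n$.*

The natural scale of $m^*$ is $p^2/\Lambda$. Suppose that the minimum is isolated on this scale, so that all $o(1)$-minimizers equal $m^*+o(p^2/\Lambda)$. Then (5) finds the $m^*$ leading targets with $o(p^2/\Lambda)$ errors. By Lemma 1, the optimal risk is
$$R_n(\delta^2+V_{m^*})+o(1).$$
In this sense $m^*$ is the optimal number of targets. The full benefit of the first $m^*$ can be realized, and no symmetric estimator gains anything from the rest, even if together they carry most of $\|\omega\|^2$.

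For $0<m^*<k$, compare $\psi_n(m^*)$ with its two neighbours. Concavity of $I_n$ gives the inclusion threshold
$$\omega_{(m^*+1)}^2\le\frac{\log(k/p^2)}{p^2\,I_n'(\delta^2+V_{m^*})}\le\omega_{(m^*)}^2 .\tag{6}$$
Since $I_n'$ is nonincreasing, finding one target can only lower the threshold for the others.

## 3. Explicit formulas and examples

### 3.1. Isotropic targets

Suppose that the entries $G_{ij}$, $i\le j$, are independent with variance $\tau^2/p$ off the diagonal and $2\tau^2/p$ on it. Condition (C2) then holds for any $\Pi_0$ whose eigenvalues stay in a compact subset of $(h_0+2\tau,h_1-2\tau)$. In this case the single-target problem can be solved in closed form.

In (2), put $t=\tau^2v$, $\gamma=n/p$ and $S_n=X_nX_n'/n$. Let $\mu$ be the empirical eigenvalue distribution of
$$M=B-t\gamma S_n .$$
With $\varrho(x)=\{(x-a)^2+b^2\}^{1/2}$, let $a$ and $b>0$ solve
$$a=t\int\frac{d\mu}{\varrho},\qquad \frac{b^2}2+t\int\frac{x-a}{\varrho(x)}\,d\mu(x)=t(2\gamma+1),\tag{7}$$
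and define
$$f(x)=\frac12\Big\{x+\varrho(x)+t\int\frac{x+y-2a}{(\varrho(x)+\varrho(y))\varrho(y)}\,d\mu(y)\Big\}.\tag{8}$$

**Proposition 1.** *For isotropic targets, the system (7) has a solution. If $v$ is bounded away from zero, then for any solution*
$$p^{-1}\|f(M)-\mathrm E(\Sigma_n^{-1}\mid X_n,B)\|_F^2\to0$$
*in probability. Moreover,*
$$R_n(v)=\mathrm E\int\{t(1+\gamma)+xf(x)-f(x)^2\}\,d\mu(x)+o(1),\qquad I_n'(v)=\frac{\tau^2v-R_n(v)}{4\tau^2v^2}+o(1).$$

Since $I_n(0)=0$, this determines $I_n$ in (3) and (4). The form of (8) comes from the large-dimensional solution of the Kontsevich–Penner matrix model in physics [20]. We verify it rigorously in the appendix. It corrects the ridge precision estimator of [21, 22], which applies $\{x+(x^2+4t\gamma)^{1/2}\}/2$ to the same matrix $M$. Neither formula inverts $S_n$.

### 3.2. Three ranges of the number of targets

If $k=o(p^2)$, the Gaussian capacity bound $J_n(r)\le\frac{k}{2p^2}\log(1+p^2r/k)$ gives $D_n(u)\le\frac k{2p^2}\log(1/u)$. Hence $u_+\to0$, and not knowing the weights costs nothing asymptotically.

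If $k$ is of order $p^2$, suppose that the numbers $\sqrt k\,\omega_i$ take at most $L$ values. Let $i(s)$ be the mutual information between a variable $x$ drawn from their empirical distribution and $\sqrt s\,x+N(0,1)$. The law of $w$ is a product law conditioned on an event of probability at least $(k+1)^{-L}$. Therefore
$$J_n(r)=\frac k{p^2}\,i\Big(\frac{p^2r}k\Big)+O\Big(\frac{L\log k}{p^2}\Big),$$
and the weights enter only through a scalar Gaussian problem.

If $k/p^2\to\infty$, the value of the list can collapse abruptly.

**Corollary 1.** *Assume (C1)–(C4). Let $\omega$ have $s$ nonzero entries of equal absolute value, put $\Delta_n=I_n(\sigma^2)-I_n(\delta^2)$, and fix $\epsilon>0$.*

*(a) If $s\log(k/p^2)\le(\Delta_n-\epsilon)p^2$, the risk $R_n(\delta^2)+o(1)$ of the oracle that knows all the weights is attainable.*

*(b) If $s\log(k/p^2)\ge(\Delta_n+\epsilon)p^2$, every symmetric estimator has risk at least $R_n(\sigma^2)-o(1)$, the risk of discarding the list.*

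For a fixed number $s$ of equal convex weights, the transition occurs at $\log k\sim p^2\Delta_n/s$. For $s$ of order $p^2/\log p$, it occurs at a polynomial value of $k$.

## 4. Conclusions

For Gaussian random targets and normal data, the value of a list of targets is governed by a one-dimensional criterion. When the list is long and the minimum is isolated, the criterion gives the optimal number of targets, the targets to be kept and the smallest attainable risk. The choice can be made from the data.

At a tie between separated minimizers, our risk bounds need not meet. The estimators search over exponentially many candidates, and we do not know when polynomial time suffices. Exact limits for deterministic or non-Gaussian targets are not established here.

## Appendix

We use three standard facts.

**(F1)** Let $x$ be square integrable and let $\zeta$ be an independent standard normal vector. The derivative in $r$ of $\mathrm{MI}(x;\sqrt r\,x+\zeta)$ is half the minimum mean squared error for $x$, and it is nonincreasing [23]. The same holds conditionally on side information.

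**(F2)** Suppose that a density is $\exp(-\|z-z_0\|^2/(2v))$ times a log-concave function. Then $\mathrm{Var}\,g\le v\,\mathrm E\|\nabla g\|^2$, and $\mathrm Ee^{g-\mathrm Eg}\le e^{vL^2/2}$ for $L$-Lipschitz $g$ [24].

**(F3)** For probability laws $\kappa$ and $\nu$, $\int g\,d\kappa\le\mathrm{KL}(\kappa\|\nu)+\log\int e^g\,d\nu$. In particular, if $\nu$ is as in (F2), the squared distance between the two means is at most $2v\,\mathrm{KL}(\kappa\|\nu)$.

**Common setting.** Write $G=Tz$, where $z$ is standard normal in $\mathbb R^N$, $N\le p^2$, and $T$ is linear and injective. By (C2), $\|Tz\|_F^2\le K\|z\|^2/p$. Put $\Theta(z)=\chi(\Pi_0+Tz)$.

We allow two changes to the data. We may keep only $n'\le n$ observations. We may also observe $W=\sqrt{\varepsilon p}\,\Sigma_n^{-1}+Z$, where $0\le\varepsilon\le1$ and $Z$ is standard normal in the Euclidean space of symmetric matrices. Let $X$ denote the data in such a *variant*, and let $q(X|z)$ be their density when $\Sigma_n^{-1}=\Theta(z)$. The single-target functions of the variant are $I=I^{n',\varepsilon}$ and $R=R^{n',\varepsilon}$.

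Let $\Gamma=p+\|Y_n\|^2+\|Z\|_F$. Then $\mathrm E\Gamma^4\le Cp^4$, and the convex event $\{\Gamma\le Cp\}$ has probability tending to one. If $X$ is generated from $z$, and $Y$ consists of the retained columns of $Y_n$, then up to a constant
$$\begin{aligned}2\log q(X|z')={}&n'\log\det\Theta(z')-tr\{\Theta(z')\Theta(z)^{-1/2}YY'\Theta(z)^{-1/2}\}\\&-\|\sqrt{\varepsilon p}\,(\Theta(z)-\Theta(z'))+Z\|_F^2 .\end{aligned}$$
A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. Hence
$$|\log q(X|z')-\log q(X|z'')|\le Cp\Gamma,\qquad \|\nabla_{(z',z,Y,Z)}\log q(X|z')\|\le C\Gamma.\tag{A1}$$

We also need a rounding remark. Change the coefficient vector of the $G_i$ in (1) by a Euclidean distance $d$. Then $\Sigma_n^{-1}$ changes by at most $Cpd^2$ in mean squared Frobenius norm. The expected divergence between the two laws of $X$ given the $G_i$ is at most $Cp^2d^2$. So if $d=o(1/p)$, the risk of every estimator with bounded operator norm changes by $o(1)$.

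**The interpolating model.** For later use, allow some weights to be revealed together with their positions. Let $w$ be a random permutation of the remaining weights, put $\rho=\|w\|^2$, and define $J$ from $w$ as in Section 2. Let $A$ be the standard Gaussian matrix whose columns generate the corresponding targets.

For $0\le t\le1$, $0\le u\le\rho t$ and $r\ge0$, set
$$z=\sqrt{1-t}\,Aw+\sqrt{\sigma^2-\delta^2-(1-t)\rho-u}\;b+\sqrt{\delta^2+u}\;b',\qquad y=p\sqrt r\,w+\zeta,$$
where $b,b',\zeta$ are independent standard normal vectors. We observe $A,b,y$ and $X\sim q(\cdot|z)$. Define
$$F(t,u,r)=p^{-2}\,\mathrm{MI}((w,z);(X,y)\mid A,b).$$
Then $F(0,0,0)$ is the information to be computed, and $F(1,u,r)=I(\delta^2+u)+J(r)$.

Let $(w^1,z^1)$ and $(w^2,z^2)$ be independent posterior draws. We write $\langle\cdot\rangle$ for posterior averages, and $\mathrm E$ includes these averages. Put
$$Q=w^1\cdot w^2,\qquad U=p^{-2}\,\nabla\log q(X|z^1)\cdot\nabla\log q(X|z^2).$$
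By (A1), $\mathrm EU^2\le C$. For fixed $p$, every derivative of $\log q$ is bounded by a polynomial in $X$. Hence $F$ is continuous, is smooth in the interior of its domain, and can be differentiated under the integral sign. We claim that
$$\partial_rF=\tfrac12\mathrm E(\rho-Q),\qquad \partial_uF=\tfrac12\mathrm EU,\qquad \partial_tF=-\tfrac12\mathrm E\{(\rho-Q)U\}.\tag{A2}$$

The first identity is (F1). For the others, note that the marginal law of $z$ does not depend on $(t,u)$. So, up to a constant, $p^2F=-\mathrm E\int P\log P$, where $P$ is the density of $(X,y)$ given $(A,b)$.

Let $g_w$ be the sum of the first two terms of $z$. Let $\bar q$ be $q$ convolved in $z$ with the normal law of variance $\delta^2+u$. Then $P$ is a weighted sum of the $\bar q(X|g_w)$. Each coordinate of the Gaussian family $(g_w)$ has covariance
$$\sigma^2-\delta^2-u-(1-t)(\rho-w\cdot w').$$
Gaussian integration by parts produces two kinds of terms. Those containing the Laplacian of $\bar q$ cancel against the derivative of the convolution, since the total variance is constant. The others carry the second derivative $-1/P$ of $-P\log P$. They sum to $-\frac12p^2\,\mathrm E(\dot c\,U)$, where $\dot c$ is the derivative of the covariance at $(w^1,w^2)$. This proves (A2).

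**Proof of Lemma 1.** Let $\xi=\nabla\log q(X|z)$ at the true $z$. The calculation of $\partial_uF$ at $t=1$ applies to every hidden variance $v\in(0,\sigma^2)$ and gives
$$I'(v)=\frac1{2p^2}\,\mathrm E\|\mathrm E(\xi\mid X,B)\|^2\le C.\tag{A3}$$
Realize $z$ as a Brownian motion at time $\sigma^2$. Observing $B$ is then equivalent, for inference on $z$, to observing the path up to time $\sigma^2-v$. Thus $I'$ is nonincreasing and $R$ is nondecreasing, in every variant.

Let $\mathcal A$ be the convex set of $z$ for which the spectrum of $\Pi_0+Tz$ lies in $[h_0,h_1]$. Since $\Pi_0+\sigma G$ is a convex combination of $\Pi_0\pm G$, we have $\mathrm P(\mathcal A)\to1$.

For the lower bound on $I_n'$, let $T^*$ be the adjoint of $T$, let $T_j$ be the images of the coordinate vectors, and put $S_n=X_nX_n'/n$. Then
$$\mathrm E(\xi\cdot T^*S_n)=\mathrm E\,\mathrm{div}_z\,T^*\Theta(z)^{-1}.$$
On $\mathcal A$ the divergence equals $-\sum_jtr(T_j\Sigma_nT_j\Sigma_n)\le-p/(Kh_1^2)$, and elsewhere it is $O(p)$. Since $\mathrm E\|T^*S_n\|^2\le C$, the Cauchy–Schwarz inequality and (A3) give $I_n'\ge1/C$.

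Now condition on $\mathcal A$. This changes risks by $o(1)$. It multiplies any conditional mutual information with $z$ by at most $1/\mathrm P(\mathcal A)$. The posterior of $z$ then has the form in (F2). By (F3), a further observation carrying conditional information $\mathcal J$ about $z$ lowers the risk by at most $Cv\mathcal J/p^2$.

One sample carries information at most $Cp$, and $W$ carries at most $C\varepsilon p^2$. Therefore
$$|I^{n',\varepsilon}(v)-I_n(v)|+|R^{n',\varepsilon}(v)-R_n(v)|\le C(1-n'/n+\varepsilon)+o(1).\tag{A4}$$
Improving the target from error $v'$ to error $v$ carries information at most $\frac N2\log(v'/v)$. This proves the last assertion when $v\ge v'/2$. When $v<v'/2$, use $R_n(v')\le Cv'$. □

**Proof of Theorem 1.** We prove the result in every variant, with revealed weights allowed. Assume $\rho>0$, since otherwise there is nothing to prove. Fix a constant $r_0\ge2\sup I'$ and put
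$$\Phi(r)=\max_{0\le u\le\rho}\{I(\delta^2+u)+J(r)-ru/2\},\qquad \Phi^*=\min_{0\le r\le r_0}\Phi(r).$$
Both $I$ and $J$ are concave. For given $u$, the choice $r=2I'(\delta^2+u)$ shows that $\Psi(u)\ge\Phi(r)$. For given $r$, the choice $u=2J'(r)$ shows that $\Phi(r)\ge\Psi(u)$. Hence $\Phi^*=\min\Psi$, and it suffices to prove
$$|F(0,0,0)-\Phi^*|\le Cp^{-1/7}.\tag{A5}$$

*Step 1: concentration of $Q$.* Fix $t$ and $u$, write $h=\sqrt r$, and let
$$\phi(h)=p^{-2}\log\int q(X|z^1)\exp(p^2h^2\,w\cdot w^1+ph\,\zeta\cdot w^1),$$
where the integral is over the prior of $w^1$ and of the hidden part of $z^1$. By exchangeability, the law of $\phi$ given $w$ does not depend on $w$. Given $w$, all the randomness is Gaussian. Since $\|w\|,\|w^1\|\le1$, (A1) bounds the gradient of $p^2\phi$ by $C\Gamma$, whatever $k$ is. So (F2) gives $\mathrm{Var}\,\phi(h)\le C/p^2$ for bounded $h$.

Put $L=2h\,w\cdot w^1+\zeta\cdot w^1/p$. Then
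$$\phi'=\langle L\rangle,\qquad \phi''=p^2\langle(L-\langle L\rangle)^2\rangle+2\langle w\cdot w^1\rangle .$$
Thus $\tilde\phi=\phi+h^2$ is convex. By Bayes' rule, $w\cdot w^1$ has the same law as $Q$. Integration by parts in $\zeta$ gives $\mathrm E\phi'=h(\rho+\mathrm EQ)$, which is bounded. It follows that the integral of $\mathrm E\langle(L-\langle L\rangle)^2\rangle$ over a bounded range of $h$ is at most $C/p^2$.

Comparing $\tilde\phi'$ with its difference quotients of step $d$ gives
$$\mathrm{Var}\,\phi'(h)\le\frac C{p^2d^2}+C\{\mathrm E\tilde\phi'(h+d)-\mathrm E\tilde\phi'(h-d)\}.$$
Integrating and taking $d=p^{-2/3}$, we obtain $\int\mathrm{Var}\,L\,dh\le Cp^{-2/3}$.

Another integration by parts gives
$$\mathrm{Cov}(w\cdot w^1,L)=2h\,\mathrm{Var}\,Q-h\,\mathrm{Cov}(w\cdot w^1,Q)\ge h\,\mathrm{Var}\,Q .$$
Hence $h^2\,\mathrm{Var}\,Q\le\mathrm{Var}\,L$. For $0<\eta<1$ we conclude that
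$$\int_\eta^{r_0+2}\mathrm{Var}\,Q\,dr\le C\eta^{-1/2}p^{-2/3}.\tag{A6}$$

*Step 2: paths.* Let $g(t,u,r)=\rho-\mathrm EQ\in[0,\rho]$. This is the minimum mean squared error for $w$. It is nonincreasing in $r$. It is nondecreasing in $u$, because increasing $u$ hides part of $b$.

Start at time $t=\eta$ from a uniformly distributed point of $(0,\rho\eta)\times(\eta,2\eta)$, and solve
$$\dot u=g,\qquad\dot r=\lambda,$$
where $\lambda$ is either a constant in $[0,r_0]$ or equal to $2I'(\delta^2+g)$. The path stays in the interior of the domain for $t<1$. The vector field is smooth there, since either $0<g<\rho$ or $g\equiv0$.

For both choices the divergence $\partial_ug+\partial_r\lambda$ is nonnegative. By Liouville's formula, the density of $(u(t),r(t))$ is at most $1/(\rho\eta^2)$. By (A2),
$$\frac{dF}{dt}=\frac{\lambda g}2+\frac12\mathrm{Cov}(Q,U).$$
By (A6) and $\mathrm EU^2\le C$, the absolute value of the last term has average at most $C\eta^{-5/4}p^{-1/3}$ over the starting point.

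Take $\eta=p^{-1/7}$, and extend $g$ and $\lambda$ to $[0,\eta]$ by their initial values. Since $F$, $I$ and $J$ are Lipschitz,
$$F(0,0,0)=I\Big(\delta^2+\int_0^1g\Big)+J\Big(\int_0^1\lambda\Big)-\frac12\int_0^1\lambda g+O(p^{-1/7})$$
for some starting point.

For constant $\lambda$, the main term is at most $\Phi(\lambda)$. For $\lambda=2I'(\delta^2+g)$, Jensen's inequality shows that it is at least $\int_0^1\Phi(\lambda(t))\,dt\ge\Phi^*$. This proves (A5). □

Both upper bounds on the risk use the following validation step. It combines unbiased estimation of powers of $\Sigma_n$, as in [18], with exponential weighting, as in [19].

**Lemma 2.** *Fix $\alpha\in(0,1/2)$ and $\theta>0$, and let $n'=\lceil(1-\alpha)n\rceil$. Let $\nu$ be a law on symmetric matrices with spectrum in $[h_0/2,2h_1]$, computed from the targets and the first $n'$ observations. From $\nu$ and the remaining observations one can construct an estimator whose risk, for large $n$, is at most*
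$$\mathrm E\int p^{-1}\|\Theta-\Sigma_n^{-1}\|_F^2\,d\kappa(\Theta)+\frac{\mathrm E\,\mathrm{KL}(\kappa\|\nu)}{\theta p^2}+C_\alpha\theta+C\alpha .$$
*This holds for every random law $\kappa$ such that $(\Sigma_n,\nu,\kappa)$ is independent of the remaining columns of $Y_n$.*

**Proof.** Choose a polynomial $\sum_{j\le d}c_jx^j$ within $\alpha$ of $1/x$ on $[1/(2h_1),2/h_0]$. Split the remaining observations into $d$ equal blocks, discarding any remainder. Truncate the singular values of each block at $C_\alpha\sqrt p$, with $C_\alpha$ large enough that truncation has vanishing probability. Let $S^{(1)},\dots,S^{(d)}$ be the resulting sample covariance matrices, and put
$$H=\sum_jc_jS^{(1)}\cdots S^{(j)},\qquad \hat\ell(\Theta)=p^{-1}\{\|\Theta\|_F^2-2\,tr(\Theta H)\}.$$

Let $\bar\ell$ be the mean of $\hat\ell$ given $\Sigma_n$. The blocks are conditionally independent, so $\|\mathrm E(H\mid\Sigma_n)-\Sigma_n^{-1}\|\le2\alpha$ for large $n$. Thus $\bar\ell(\Theta)$ equals the loss of $\Theta$, up to $O(\alpha)$ and a term free of $\Theta$.

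The truncation is a projection onto a convex set, so $\hat\ell(\Theta)$ is $C_\alpha/p$-Lipschitz in the remaining columns of $Y_n$. Let $d\hat\nu\propto e^{-\theta p^2\hat\ell}d\nu$. By (F2) and (F3),
$$\mathrm E\int\bar\ell\,d\hat\nu\le\mathrm E\Big\{\int\hat\ell\,d\hat\nu+\frac{\mathrm{KL}(\hat\nu\|\nu)}{\theta p^2}\Big\}+C_\alpha\theta .$$
The law $\hat\nu$ minimizes the expression in braces, so we may replace it there by $\kappa$. Also $\mathrm E\int\hat\ell\,d\kappa=\mathrm E\int\bar\ell\,d\kappa$. By convexity of the loss, the mean of $\hat\nu$ is the required estimator. □

**Proof of Theorem 2.** Let $F^{n',\varepsilon}$ and $\mathcal R^{n',\varepsilon}$ be the normalized information and the Bayes risk when the weights are randomly permuted. By (F1), the derivatives in $\varepsilon$ of $F^{n',\varepsilon}$ and $I^{n',\varepsilon}$ are half the corresponding risks. Hence
$$\mathcal R^{n',\varepsilon}\le\frac2\varepsilon\,(F^{n',\varepsilon}-F^{n',0})\le\mathcal R^{n',0}.$$

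Let $u^{n',\varepsilon}$ minimize $I^{n',\varepsilon}(\delta^2+u)+D_n(u)$. By (A4), it is a $\{C(1-n'/n+\varepsilon)+o(1)\}$-minimizer of $\Psi_n$. The difference of two minima lies between the differences of the two functions at the two minimizers. Taking $\varepsilon=p^{-1/14}$ and using (A4) and (A5), we obtain
$$\begin{aligned}\mathcal R^{n,0}&\ge R_n(\delta^2+u^{n,\varepsilon})-o(1),\\ \mathcal R^{n',\varepsilon}&\le R_n(\delta^2+u^{n',0})+C(1-n'/n)+o(1).\end{aligned}\tag{A7}$$

A symmetric estimator has the same risk at every permutation of $\omega$. Its risk is therefore at least $\mathcal R^{n,0}$, which proves (a).

For (b), round $\delta$ and each $|\omega_i|$ down to a power of $1-p^{-3/2}$, replacing values below $p^{-3}$ by zero. Since $k\le p^3$, the total change is $O(p^{-3/2})$. By the rounding remark, this changes $\mathcal R^{n',\varepsilon}$ and the risk of any bounded estimator by $o(1)$. In comparing these two quantities we may therefore assume that $(\omega,\delta)$ is rounded.

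Call a rounded parameter, taken up to permutation, a *type*. The logarithm of the number of types is $O(p^{3/2}\log^2p)$. Draw the type uniformly and permute it uniformly. Let $\nu_1$ be the resulting posterior of $\Sigma_n^{-1}$, given the targets and $n'$ observations. Let $\kappa_1$ be the posterior given, in addition, the true type and $W$.

Under the true type, Jensen's inequality bounds the expected negative logarithm of its posterior probability by the logarithm of the number of types. Consequently
$$\mathrm E\,\mathrm{KL}(\kappa_1\|\nu_1)\le C\varepsilon p^2+O(p^{3/2}\log^2p)=o(p^2).$$

Let $\nu$ and $\kappa$ be the laws of the average of $l$ independent draws from $\nu_1$ and $\kappa_1$. Their divergence is at most $l\,\mathrm{KL}(\kappa_1\|\nu_1)$. The expected loss under $\kappa$ is $(1+1/l)\mathcal R^{n',\varepsilon}$. Lemma 2 thus gives a symmetric estimator, free of $\omega$ and $\delta$, with risk at most
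$$\mathcal R^{n',\varepsilon}+C/l+C_\alpha\theta+C\alpha+o(1).$$

Given $\eta>0$, choose $\alpha$ and $1/l$ small, and then $\theta$ small. By (A7), assertion (b) holds with $\eta$ in place of $\eta_n$ for all large $n$, uniformly in the parameters. Letting $\eta$ decrease sufficiently slowly completes the proof. □

**Proof of Theorem 3.** Steps 1–3 apply in every variant.

Let $\mathcal H$ contain the indices of the $\ell=\lceil\Lambda p^2\rceil$ leading weights, and call the other indices the tail. Put $\bar m=\lfloor C_0p^2/\Lambda\rfloor$, where $C_0$ is a large constant. Since $I\le C$, all minimizers of $\psi$ are at most $\bar m$. The set $\mathcal H$ has $e^{o(p^2)}$ subsets of size at most $\bar m$. For $\mathcal C\subset\mathcal H$, define
$$v_{\mathcal C}=\delta^2+\sum_{i\notin\mathcal C}\omega_i^2,\qquad \psi(\mathcal C)=\frac{|\mathcal C|\Lambda}{p^2}+I(v_{\mathcal C})\ \ge\ \psi(|\mathcal C|).$$
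We write $q_*$ for the density of $X$ given the true $\Sigma_n$.

*Step 1: the tail is uninformative.* Reveal the weights on $\mathcal H$, and let $w$ be a random permutation of the tail weights. Then $p^2w_i^2\le1/\Lambda$. If $\bar w$ is the constant vector with the same sum as $w$, (C4) gives $\|\bar w\|\to0$.

Let $r\le r_0$ and $y=p\sqrt r\,w+\zeta$, and put $d=w_i-w_j$. Interchanging coordinates $i$ and $j$ in the posterior shows that
$$\mathrm E(d\mid y)=\mathrm E\big[d\tanh\{p\sqrt r\,d\,(y_i-y_j)/2\}\mid y\big].$$
Therefore $\mathrm E\{\mathrm E(d\mid y)^2\}\le(C/\Lambda)\,\mathrm Ed^2$. Summing over pairs gives $\mathrm E\|\mathrm E(w\mid y)-\bar w\|^2\le C/\Lambda$. By (F1), $J(r)=r\rho/2-o(1)$ uniformly on $[0,r_0]$.

Taking $u=\rho$ in the definition of $\Phi$, we get $\Phi^*\ge I(\delta^2+\rho)-o(1)$. By (A5) and the chain rule,
$$\mathrm{MI}\big(X;(G_i)_{i\in\text{tail}}\mid(G_i)_{i\in\mathcal H}\big)=o(p^2).$$
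Let $P$ be the present law of $X$ and the targets. Let $P^\circ$ be their law after the observed tail targets are replaced by independent copies. We have shown that
$$\mathrm{KL}(P\|P^\circ)=o(p^2).\tag{A8}$$

*Step 2: a bound for mixtures.* Let $\pi$ be a permutation-invariant prior on candidates with $|\mathcal M|\le\ell$, where we now allow arbitrary real coefficients and arbitrary $v$. Put
$$Z_{\mathcal C}=\int_{\{\mathcal M\cap\mathcal H=\mathcal C\}}q_\iota(X)\,d\pi(\iota).$$
We claim that, simultaneously for all $\mathcal C\subset\mathcal H$ with $|\mathcal C|\le\bar m$,
$$p^{-2}\log\{q_*(X)/Z_{\mathcal C}\}\ge\psi(\mathcal C)-o_P(1).\tag{A9}$$

Let $q_{\mathcal C}$ be the density of $X$ given $(G_i)_{i\in\mathcal C}$. Under $P^\circ$ it is also the density of $X$ given these matrices and the tail targets. No other targets occur in $Z_{\mathcal C}$. Hence
$$\mathrm E^\circ(Z_{\mathcal C}/q_{\mathcal C})\le\pi(\mathcal C\subset\mathcal M)\le(\ell/k)^{|\mathcal C|}.$$
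For fixed $\eta>0$, it follows that the event
$$\sum_{|\mathcal C|\le\bar m}(k/\ell)^{|\mathcal C|}\,Z_{\mathcal C}/q_{\mathcal C}>e^{\eta p^2}$$
has $P^\circ$-probability at most $e^{-\eta p^2+o(p^2)}$. By (A8) and (F3), its $P$-probability tends to zero. The event is symmetric in the tail targets, so the same holds at the fixed vector $\omega$. Note also that $|\mathcal C|\log(k/\ell)=|\mathcal C|\Lambda-o(p^2)$.

The variable $\log(q_*/q_{\mathcal C})$ has mean $p^2I(v_{\mathcal C})$. By (A1), it is a $Cp$-Lipschitz function of standard normal variables on the convex event $\{\Gamma\le Cp\}$. Conditioning on this event changes its mean by $o(p^2)$. By (F2) and a union bound, all these variables are within $o_P(p^2)$ of their means. This proves (A9).

*Step 3: proof of (a).* Let $\pi$ place the $\ell$ leading weights at uniformly random positions, with $v=v_{\mathcal H}$. Its mixture density is $q^\circ=\sum_{\mathcal C}Z_{\mathcal C}$. The sets with $|\mathcal C|>\bar m$ have total prior mass at most
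$$\binom{\ell}{\bar m+1}(\ell/k)^{\bar m+1}\le e^{-C_0p^2/2}.$$
By (A1), their contribution is negligible on $\{\Gamma\le Cp\}$ if $C_0$ is large. So (A9), together with the uniform integrability supplied by (A1), gives
$$\mathrm E\log(q_*/q^\circ)\ge p^2\min\psi-o(p^2).$$
The left side exceeds the mutual information by the divergence between $P$ and $P^\circ$ after a random relabelling of all targets. That divergence is $o(p^2)$ by (A8). This proves the lower bound.

For the upper bound, let $\pi_0$ choose $m$ uniformly from $\{0,\dots,\bar m\}$ and then choose uniformly among the candidates of Section 2 with $|\mathcal M|=m$. There are at most $(C\Lambda)^m$ choices of $x$, so
$$-\log\pi_0(\iota)\le|\mathcal M|\Lambda+o(p^2).\tag{A10}$$

Let $m$ minimize $\psi$, and let $\mathcal M$ be the corresponding leading set. Round $\Lambda\sqrt m\,\omega_{\mathcal M}/\|\omega_{\mathcal M}\|$ toward zero to obtain $x$. Put $a=\omega\cdot x/\|x\|$ and $v=\sigma^2-a^2$, with $x=0$ and $a=0$ if $m=0$. Then $v\le\delta^2+V_m+C/\Lambda$. By orthogonality, the combined target and $\Sigma_n$ follow (2) exactly.

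Round $a$ and $\sqrt v$ to the grid, and call the result $\iota^*$. The rounding remark and data processing give
$$\mathrm E\log(q_*/q_{\iota^*})\le p^2I(\delta^2+V_m)+o(p^2).\tag{A11}$$
They also show that the single-target Bayes rule of $\iota^*$ has risk at most $R(\delta^2+V_m)+o(1)$.

The mixture $q_0=\sum_\iota\pi_0(\iota)q_\iota$ is symmetric in the targets. By nonnegativity of divergence, (A10) and (A11),
$$\mathrm{MI}\le\mathrm E\log\frac{q_*}{q_0}\le\mathrm E\log\frac{q_*}{\pi_0(\iota^*)q_{\iota^*}}\le p^2\min\psi+o(p^2).\tag{A12}$$
This proves (a).

*Step 4: proof of (b).* By (A1), $|\widehat{\mathcal M}|\le\bar m$ with probability tending to one. Let $\widehat{\mathcal C}=\widehat{\mathcal M}\cap\mathcal H$.

We bound the criterion (5) at the selected candidate from below by applying (A9) to $\pi_0$ and using (A10). We bound it at $\iota^*$ from above by (A11) and the concentration argument of Step 2. Comparing the two bounds gives
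$$\psi(\widehat{\mathcal C})+\beta_n\frac{\Lambda|\widehat{\mathcal M}|}{p^2}\le\psi(m^*)+\beta_n\frac{\Lambda m^*}{p^2}+o_P(1),$$
with a remainder that does not depend on $\beta_n$. If $\beta_n\to0$ slowly enough, it follows that
$$|\widehat{\mathcal M}|\le m^*+o_P(p^2/\Lambda),\qquad \psi(\widehat{\mathcal C})\le\psi(m^*)+o_P(1).$$

Concavity of $I$ gives
$$\psi(\widehat{\mathcal C}\cup\mathcal M^*)+\psi(\widehat{\mathcal C}\cap\mathcal M^*)\le\psi(\widehat{\mathcal C})+\psi(\mathcal M^*).$$
So, with probability tending to one, the sizes of both the union and the intersection lie in $[m_-,m_+]$. Hence $|\widehat{\mathcal C}\triangle\mathcal M^*|\le m_+-m_-$. Also $|\widehat{\mathcal M}\setminus\widehat{\mathcal C}|\le m^*-m_-+o_P(p^2/\Lambda)$. Adding these bounds proves (b).

*Step 5: proof of (c).* For the lower bound, repeat the derivation of the first line of (A7), using part (a) in place of (A5). Take $\varepsilon$ to be the square root of a uniform bound on the error in (a).

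For the upper bound, use the variant with $n'$ observations and $\varepsilon=0$. By (a), all four terms in (A12) agree up to $o(p^2)$. Hence the expected negative logarithm of the $\pi_0$-posterior probability of $\iota^*$ is $o(p^2)$.

Let $\nu$ be the law of the single-target Bayes rule of a candidate drawn from this posterior. Let $\kappa$ be the point mass at the rule of $\iota^*$. Then $\mathrm E\,\mathrm{KL}(\kappa\|\nu)=o(p^2)$. Lemma 2 and (A4) give the assertion, with $\alpha$ and $\theta$ decreasing slowly as in the proof of Theorem 2. □

**Proof of Corollary 1.** For $m\le s$ we have $V_m=\|\omega\|^2(1-m/s)$, so $\psi_n$ is concave on this range. It is increasing for $m\ge s$.

In case (a), $\psi_n(m)-\psi_n(s)\ge\epsilon(1-m/s)$ for $m\le s$, so $V_{m_-}\to0$. In case (b), $\psi_n(m)-\psi_n(0)\ge\epsilon\min(1,m/s)$, so $V_{m_+}=\|\omega\|^2-o(1)$. Now apply Theorem 3(c) and Lemma 1. □

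**Proof of Proposition 1.** Solve (7) for the left-hand occurrences of $a$ and $b$. The resulting map preserves the rectangle
$$0\le a\le t/\sqrt{4t\gamma},\qquad 4t\gamma\le b^2\le4t(\gamma+1).$$
So a solution exists by Brouwer's theorem, and every solution lies in this rectangle. The function $f$ is Lipschitz with a bounded constant. It is nonnegative, because $x+\varrho(x)>a$ and the last term in braces in (8) is at least $-a$.

Write $\mathcal Dh(x)=\int\frac{h(x)-h(y)}{x-y}\,d\mu(y)$.

*Step 1: an equation for $f$.* We show that
$$f^2-xf+t\,\mathcal Df=t(1+\gamma).\tag{A13}$$
Choose the branch $\varrho(z)\sim z$ whose cut joins $a\pm ib$ and crosses the real axis far to the left of the support of $\mu$. Let $m$ and $m_1$ be the Cauchy transforms of $\mu$ and $\mu/\varrho$, and put $f_1=f-z/2$. Then
$$2f_1=\varrho\,(1+tm_1)-tm .$$
Consequently
$$f_1^2+t\,\mathcal Df_1=\frac{\varrho^2(1+tm_1)^2-t^2m^2}4-t\int\frac{f_1(y)}{z-y}\,d\mu(y).$$
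The left side is analytic off the cut, and the right side is analytic across it. So this function is entire.

By (7), $f_1=z/2+t\gamma/z+O(z^{-2})$ at infinity. Liouville's theorem identifies the entire function as $z^2/4+t\gamma+t/2$, which is (A13).

*Step 2: the same equation for the posterior mean.* In (2), omit $\chi$ and condition on positive definiteness. This changes the joint law by $o(1)$ in total variation, and normalized Frobenius norms have bounded fourth moments. It therefore suffices to treat this model. Its posterior is proportional to
$$\det(\Theta)^{n/2}\exp\{-p\|\Theta-M\|_F^2/(4t)\}\,1_{\Theta>0}.$$

By orthogonal equivariance, take $M=\mathrm{diag}(x_1,\dots,x_p)$. The posterior mean is then $\mathrm{diag}(\varphi_1,\dots,\varphi_p)$. Its derivative in $M$ is $p/(2t)$ times the posterior covariance, which lies between $0$ and the identity by (F2). Thus the mean is 1-Lipschitz in $M$, and $\mathrm{Var}\,\Theta_{ii}\le2t/p$.

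Differentiating in an off-diagonal direction gives
$$\mathrm E\Theta_{ij}^2=\frac tp\,\frac{\varphi_i-\varphi_j}{x_i-x_j},$$
where the quotient lies in $[0,1]$ and is defined by continuity at ties. Rescaling the $i$th row and column of $\Theta$ in the normalizing integral gives
$$\mathrm E(\Theta^2)_{ii}-x_i\varphi_i=t(n+p+1)/p.\tag{A14}$$

Since $\|M\|$ is bounded with probability tending to one, we may argue along deterministic subsequences on which $\mu,t,\gamma,a,b$ converge. Suppose first that the limit $\mu$ has no atoms.

Regard $x_1=x$ as a variable, and put $\varphi(x)=\varphi_1(x)$. By symmetry, $\varphi_j(x_j)=\varphi(x_j)$. Since $\sum_j\varphi_j'(x)^2\le1$, the sum $\sum_j|\varphi_j(x)-\varphi(x_j)|^2$ is bounded on bounded intervals.

The functions $\varphi$ are 1-Lipschitz, and they are locally bounded by (A14). Along a further subsequence they converge locally uniformly to some $\tilde f\ge0$. Equation (A14) with $i=1$ shows that $\tilde f$ satisfies (A13) on $\mathbb R$. Here the terms with $x_j$ near $x$ are negligible, because $\mu$ has no atoms.

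*Step 3: uniqueness.* Put $h=f-\tilde f$, so that $(f+\tilde f-x)h+t\,\mathcal Dh=0$. Approximate $\mu$ by the uniform law $\mu_l$ on quantiles $y_1<\dots<y_l$. Let $m_l$ and $H_l$ be the Cauchy transforms of $\mu_l$ and $h\mu_l$. For a large fixed $x_0$, uniformly on $[-x_0,x_0]\setminus\{y_1,\dots,y_l\}$,
$$(f+\tilde f-x+tm_l)\,h-tH_l\to0\qquad(l\to\infty).$$

The bracket is positive at $-x_0$. It tends to $-\infty$ on the left of each $y_j$ and to $+\infty$ on the right. So it has zeros $z_j$ with $-x_0<z_1<y_1<z_2<\dots<z_l<y_l$, and $\max_j|H_l(z_j)|\to0$.

By interlacing,
$$P_l(z):=\prod_j\frac{z-y_j}{z-z_j}=1-\sum_j\frac{c_j}{z-z_j},\qquad c_j>0,\quad\sum_jc_j\le2x_0 .$$
Partial fractions give $H_lP_l=-\sum_jc_jH_l(z_j)/(z-z_j)$. For $z\ge4x_0$ we have $P_l(z)\ge1/3$, so $H_l(z)\to0$. Hence $h=0$ almost everywhere for $\mu$. This identifies the posterior mean with $f(M)$ in the required sense.

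If $\mu$ has atoms, add $\eta j/p$ to the $j$th smallest eigenvalue of $M$. The new limit has no atoms, and the posterior mean moves by at most $\eta\sqrt p$ in Frobenius norm. The Jacobian of (7) in $(a,b)$ is
$$b\Big\{\Big(1-t\int\frac{x-a}{\varrho^3}\,d\mu\Big)^2+t^2b^2\Big(\int\frac{d\mu}{\varrho^3}\Big)^2\Big\}>0 .$$
So the chosen solution, and with it $f$, can be continued continuously in $\eta$. Letting $\eta\to0$ proves the first assertion in general.

Finally, average (A14) over $i$ and subtract $p^{-1}\sum_i\varphi_i^2$. This gives the formula for $R_n$, since its integrand is bounded by (A13). Write $B=\Pi_0+Tz_0$. Gaussian integration by parts gives
$$\mathrm E(\xi\mid X,B)=\mathrm E(z-z_0\mid X,B)/v .$$
For isotropic targets, $\|Tz\|_F^2=2\tau^2\|z\|^2/p$ and $N=p(p+1)/2$. Substituting in (A3) gives the formula for $I_n'$. □
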